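\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\hmu}{\hat{\boldsymbol\mu}}
\newcommand{\tmu}{\tilde{\boldsymbol\mu}}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}

\begin{document}

\title{Testing the fit of relational models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Relational models are multiplicative models for counts in which an overall effect is optional. Klimova and Rudas found that, under such a model, the Pearson and the Bregman (likelihood ratio) statistics have a chi-squared limit. They treated Poisson and multinomial sampling separately, by expanding and inverting systems of Lagrange equations. Here, one short argument covers both sampling schemes. It rests on an exact identity: after projection on a non-random subspace, the standardized error of the maximum likelihood estimate (MLE) is a scalar multiple of that of the data. The only asymptotic assumption is that the smallest expected count tends to infinity. The asymptotic normality of the MLE is obtained along the way, with a correction to the covariance matrix given earlier for intensities.
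\end{abstract}

\noindent\textbf{Keywords:} adjustment factor, Bregman divergence, goodness of fit, orthogonal projection, overall effect, Pearson statistic, relational model

\section{Introduction}

A relational model \citep{KRD} on a sample space of $I$ cells attaches a multiplicative effect to each of $J$ chosen subsets of cells. The vector $\bs\delta$ of cell parameters is required to satisfy
$$
\log\bs\delta=\bA'\bs\theta \quad\mbox{for some } \bs\theta\in\mathbb R^J,
$$
where the rows of $\bA$ are the indicators of the subsets. These rows are linearly independent, and every cell belongs to some subset. Under Poisson sampling, $\bs\delta$ is a vector of intensities $\bs\lambda$, and under multinomial sampling, it is a vector of probabilities $\bs p$.

The model has an overall effect if $\bs 1$ lies in the row space of $\bA$. Two difficulties arise when it does not. A model for intensities is then not closed under multiplication by constants, so the intensities have to be allowed to grow at unequal rates. A model for probabilities becomes a curved exponential family, whose MLE reproduces the observed subset sums only up to a common adjustment factor. The main result of \citet[Theorems 5.3 and 5.4]{KR} is that the Pearson and the Bregman statistics are, nevertheless, asymptotically chi-squared with $K=\dim Ker(\bA)=I-J$ degrees of freedom. This paper gives a simpler proof of that result.

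Section \ref{Scope} describes the argument informally, and Section \ref{Estimation} puts the two sampling schemes into a common notation. In Section \ref{Normality}, the MLE is approximated by a projection of the data, and in Section \ref{Tests}, the chi-squared limit is read off from this approximation. Section \ref{Example} shows by an example that the limiting covariance matrix in Theorem 4.5 of \citet{KR}, on which their proof for intensities depends, needs to be corrected. Three short calculations are collected in the Appendix.

The closest earlier work is as follows. The proofs of \citet{KR} use the method of \citet{AS}. For a fixed probability vector, the limit is also an instance of the Pearson--Fisher theorem, which is proved by parameterizing the model locally and expanding the estimated parameter \citep{Birch,BFH}. \citet{Forcina} describes the geometry of the adjustment factor and obtains multinomial tests from general likelihood theory. \citet{MP} treat Poisson and multinomial sampling together, but keep the proportions of the expected counts fixed. None of these three approaches addresses unequal rates. Such rates are within the reach of the theory of \citet{Haberman77}, which even permits a growing number of cells, and of convexity arguments \citep{HP}. Those methods, however, use the linearity of the parameter space, which is lost for probabilities without an overall effect.

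The contribution here is the argument rather than the limit law, and several of its ingredients are classical. The interpretation of degrees of freedom through projections is standard \citep{Haberman74,vdV}. Locating the MLE by comparing divergences is an idea found in \citet{Birch} and in Lemma 4.3 of \citet{KR}, and the Hellinger lower bound used for it below is familiar from consistency proofs \citep[Chapter 5]{vdV}. The characteristic function calculation follows \citet{Cramer}, and the likelihood equation with the adjustment factor is due to \citet{KRD}. Everything needed from these sources is proved below.

\section{On the scope and the idea of the proof}\label{Scope}

Let the errors of the data and of the MLE be measured, in each cell, in units of the square root of the true expected count. In these units the model has a tangent space at the true value, and the error of the MLE splits into a tangential and a normal part. The likelihood equation gives the tangential part exactly, even when the family is curved. The normal part is negligible, because the logarithm is almost linear near $1$. The residual is therefore, in the limit, the normal part of the error of the data, and this part has $K$ dimensions.

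Thus, the likelihood equations are never expanded, the model is not reparameterized, and no matrix has to be inverted. The degrees of freedom come from counting dimensions, so the rank of a covariance matrix is not needed either. Unequal rates require no additional work: the tangent space may keep turning as the expected counts grow, but a projection on it never increases length. The proof also allows the multinomial probabilities to change with the sample size and to approach zero, which is more than \citet{KR} assert.

\section{Estimation and test statistics in relational models}\label{Estimation}

Products, ratios, powers and logarithms of vectors are taken componentwise, $\bs x'\bs y$ is the inner product, and $\|\cdot\|$ is the Euclidean norm. Let $L=\{\bA'\bs\theta:\bs\theta\in\mathbb R^J\}$. The vector of column sums of $\bA$ satisfies
\begin{equation}\label{a}
\bs a=\bA'\bs 1\in L,\qquad 1\le a_i\le J\quad (i=1,\dots,I).
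\end{equation}

The observations are either $\bY\sim Pois(\bs\lambda)$, with independent components, or $\bY\sim Mult(N,\bs p)$. The model is assumed to hold, so the true mean $\bmu$, equal to $\bs\lambda$ or to $N\bs p$, belongs to
$$
\mathcal M=\begin{cases}
\{\bs m>\bs 0:\ \log\bs m\in L\} & \mbox{for intensities},\\
\{\bs m>\bs 0:\ \log(\bs m/N)\in L,\ \bs 1'\bs m=N\} & \mbox{for probabilities}.
\end{cases}
$$
With $0\log 0=0$, the Pearson statistic and the Bregman divergence are
$$
X^2(\bs y,\bs m)=\sum_i\frac{(y_i-m_i)^2}{m_i},\qquad
\mathcal B(\bs y,\bs m)=\sum_i\Big(y_i\log\frac{y_i}{m_i}-y_i+m_i\Big),
$$
and the Bregman statistic is $B=2\mathcal B$.

Under both schemes, the log-likelihood on $\mathcal M$ is $-\mathcal B(\bY,\bs m)$ plus a term free of $\bs m$. An MLE $\hmu$ is therefore a minimizer of $\mathcal B(\bY,\cdot)$ over $\mathcal M$; its uniqueness will not be used. Let $\mathcal E$ be the set of data for which an MLE exists. Every $\bY>\bs 0$ is in $\mathcal E$, because $\mathcal M$ is closed in the open positive orthant, and each term of $\mathcal B(\bY,\bs m)$ is non-negative and tends to infinity as $m_i$ tends to $0$ or to $\infty$. As in \citet{KR}, the augmented MLE $\tmu$ equals $\hmu$ on $\mathcal E$ and $(\bs 1'\bY/I)\bs 1$ elsewhere. At $\bY=\bs 0$, the statistics may be given any value.

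For $\bY>\bs 0$, the MLE satisfies the likelihood equation
\begin{equation}\label{likeq}
\bA\hmu=\gamma\,\bA\bY,\qquad \gamma=\frac{\bs a'\hmu}{\bs a'\bY},\qquad\mbox{and } \gamma=1 \mbox{ for intensities}.
\end{equation}
Indeed, for intensities, the gradient of $\bY'\bA'\bs\theta-\bs 1'\exp(\bA'\bs\theta)$ vanishes at the maximum. For probabilities, $\bY'\bA'\bs\theta$ is maximized subject to $\bs 1'\exp(\bA'\bs\theta)=1$. The gradient of this constraint at the maximum is $\bA\hmu/N\ne\bs 0$, so $\bA\bY$ is a multiple of $\bA\hmu$ by the Lagrange rule. Adding up the $J$ equations identifies the multiple as $1/\gamma$.

\section{Asymptotic normality of the MLE}\label{Normality}

From now on, $\bA$ and the sampling scheme are fixed, and limits are taken along an arbitrary sequence of true means in the model for which
\begin{equation}\label{regime}
\min_i\mu_i\to\infty .
\end{equation}
The index of the sequence is suppressed. For intensities, this is the assumption of \citet{KR}. For probabilities, it implies $N\to\infty$ and includes their case of a fixed $\bs p>\bs 0$. The standardized errors of the data and of the MLE are
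$$
\bZ=\frac{\bY-\bmu}{\sqrt{\bmu}},\qquad \bW=\frac{\hmu-\bmu}{\sqrt{\bmu}}.
$$
Since $\mathbb E Z_i^2\le 1$,
\begin{equation}\label{Z}
\bZ=O_p(1),\qquad \bY/\bmu=\bs 1+\bZ/\sqrt{\bmu}=\bs 1+o_p(1).
\end{equation}
In particular, $\mathbb P(\bY\in\mathcal E)\ge\mathbb P(\bY>\bs 0)\to 1$. A limit law is not affected by conditioning on an event whose probability tends to $1$, or by redefining the variable outside such an event. Hence all calculations involving $\hmu$ are made on $\{\bY>\bs 0\}$, and each conclusion holds both for $\hmu$ given $\bY\in\mathcal E$ and for $\tmu$ unconditionally.

Two non-random subspaces, depending on $\bmu$, will be used:
$$
S=\begin{cases}\mathbb R^I & \mbox{for intensities},\\
\{\bs x:\ \bs x'\sqrt{\bmu}=0\} & \mbox{for probabilities},\end{cases}
\qquad T=S\cap\{\sqrt{\bmu}\,\bs v:\ \bs v\in L\}.
$$
The space $S$ contains $\bZ$ and $\bW$, and $T$ is the tangent space of Section \ref{Scope}. Let $\bP$ be the orthogonal projection on $T$. For intensities, $S$ and $T$ have dimensions $I$ and $J$. For probabilities, both dimensions drop by one, because $\sqrt{\bmu}\,\bs a\notin S$. In either case,
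\begin{equation}\label{dim}
\dim S-\dim T=K.
\end{equation}

The first lemma is a central limit theorem for directions that may change along the sequence.

\begin{lemma}\label{CLT}
Let $\mathbf G$ be a sequence of non-random $k\times I$ matrices with rows in $S$, such that $\mathbf G\mathbf G'\to\bs\Gamma$. Then $\mathcal L(\mathbf G\bZ)\to\mathcal N(\bs 0,\bs\Gamma)$.
\end{lemma}

\begin{proof}
Fix $\bs s\in\mathbb R^k$, put $\bs t=\mathbf G'\bs s\in S$, and let
$$
\psi=\sum_j\mu_j\left(e^{\mathrm i t_j/\sqrt{\mu_j}}-1-\mathrm i t_j/\sqrt{\mu_j}\right).
$$
Since $\big|\psi+\|\bs t\|^2/2\big|\le\sum_j|t_j|^3/(6\sqrt{\mu_j})\to0$, one has $\psi\to-\bs s'\bs\Gamma\bs s/2$. The expectation of $\exp(\mathrm i\bs t'\bZ)$ is $e^{\psi}$ for intensities and, because $\bs t'\sqrt{\bmu}=0$, it is $(1+\psi/N)^N$ for probabilities. Both tend to $\exp(-\bs s'\bs\Gamma\bs s/2)$, and L\'evy's continuity theorem applies.
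\end{proof}

The second lemma follows from the fact that the MLE fits the data at least as well as the true mean does; see the Appendix.

\begin{lemma}\label{Near}
$\bW=O_p(1)$. Consequently, $\hmu/\bmu=\bs 1+o_p(1)$, $\ \hmu/\bY=\bs 1+o_p(1)$, and $\gamma=1+o_p(1)$.
\end{lemma}

\begin{theorem}\label{Linear}
Under (\ref{regime}), for intensities and for probabilities,
$$
\bW=\bP\bZ+o_p(1).
$$
If, in addition, $\bP\to\bP_0$, then $\mathcal L(\bW)\to\mathcal N(\bs 0,\bP_0)$.
\end{theorem}

\begin{proof}
The tangential part of $\bW$ is computed first. For any $\bs x=\sqrt{\bmu}\,\bs v\in T$,
$$
\bs x'(\bW-\gamma\bZ)=\bs v'(\hmu-\gamma\bY)+(\gamma-1)\,\bs x'\sqrt{\bmu}.
$$
The first term on the right vanishes by (\ref{likeq}), as $\bs v\in L$. So does the second, since $\gamma=1$ for intensities and $\bs x'\sqrt{\bmu}=0$ for probabilities. This gives the exact identity
\begin{equation}\label{exact}
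\bP\bW=\gamma\,\bP\bZ .
\end{equation}

The normal part is bounded next. Because $\hmu$ and $\bmu$ are in $\mathcal M$, the vector $\bs u=\log(\hmu/\bmu)$ is in $L$. Put $\bs\rho=\bW-\sqrt{\bmu}\,\bs u$. The inequalities $1-1/x\le\log x\le x-1$ and Lemma \ref{Near} give
$$
\bs 0\le\bs\rho\le\bW\,(\bs 1-\bmu/\hmu)=o_p(1).
$$
For intensities, $\bW-\bs\rho=\sqrt{\bmu}\,\bs u$ is a point of $T$. For probabilities, with $\tau=\bs\rho'\sqrt{\bmu}/(\bs a'\bmu)$, the vector
$$
\bW-\bs\rho+\tau\sqrt{\bmu}\,\bs a=\sqrt{\bmu}\,(\bs u+\tau\bs a)
$$
is orthogonal to $\sqrt{\bmu}$, and is thus a point of $T$. Here $|\tau|\le\|\bs\rho\|/\sqrt N$ and $\|\sqrt{\bmu}\,\bs a\|\le J\sqrt N$, by (\ref{a}) and the Cauchy--Schwarz inequality. As $\bP\bW$ is the point of $T$ nearest to $\bW$, in both cases
$$
\|\bW-\bP\bW\|\le(1+J)\|\bs\rho\|=o_p(1).
$$

By (\ref{exact}), therefore, $\bW=\gamma\bP\bZ+o_p(1)$. Since $\gamma=1+o_p(1)$ and $\|\bP\bZ\|\le\|\bZ\|=O_p(1)$, the first claim follows. The second follows from Lemma \ref{CLT} with $\mathbf G=\bP$.
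\end{proof}

The explicit formulas below are not needed for the tests and are recorded for comparison with \citet{KR}. The rows of $\bD$ form a basis of $Ker(\bA)$, and $\Delta[\bs x]$ is the diagonal matrix with diagonal $\bs x$.

\begin{corollary}\label{Cov}
For intensities,
$$
\bP=\bI-\Delta[\bs\lambda^{-1/2}]\bD'\big(\bD\Delta[\bs\lambda^{-1}]\bD'\big)^{-1}\bD\Delta[\bs\lambda^{-1/2}].
$$
For probabilities, with $\bs p$ fixed and $\hat{\bs p}=\hmu/N$, one has $\mathcal L(\sqrt N(\hat{\bs p}-\bs p))\to\mathcal N(\bs 0,\mathbf M\bs\Sigma\mathbf M')$, where
$$
\bs\Sigma=\Delta[\bs p]-\bs p\bs p',\quad
\mathbf M=\bI-\Delta[\bs p]\bH(\bH'\Delta[\bs p]\bH)^{-1}\bH',\quad
\bH=(\bs 1,\Delta[\bs p^{-1}]\bD').
$$
\end{corollary}

\noindent The second statement is their Theorem 4.8. The verification is in the Appendix.

\section{Asymptotic distributions of the test statistics}\label{Tests}

The two statistics are linked by a deterministic inequality, also proved in the Appendix.

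\begin{lemma}\label{Equiv}
For all $\bs y,\bs m>\bs 0$,
$$
|B(\bs y,\bs m)-X^2(\bs y,\bs m)|\le X^2(\bs y,\bs m)\,\max_i|m_i/y_i-1|.
$$
\end{lemma}

The main result contains Theorems 5.3 and 5.4 of \citet{KR}. It does not require $\bP$ to converge.

\begin{theorem}\label{Main}
Let $\bY\sim Pois(\bs\lambda)$ or $\bY\sim Mult(N,\bs p)$, where $\bs\lambda$ or $\bs p$ belongs to the relational model generated by $\bA$, with or without an overall effect. Let $K=\dim Ker(\bA)$. If the smallest expected count tends to infinity, then each of
$$
\mathcal L\big(X^2(\bY,\hmu)\mid\bY\in\mathcal E\big),\quad
\mathcal L\big(B(\bY,\hmu)\mid\bY\in\mathcal E\big),\quad
\mathcal L\big(X^2(\bY,\tmu)\big),\quad
\mathcal L\big(B(\bY,\tmu)\big)
$$
converges to $\chi^2_K$ (the point mass at zero, if $K=0$).
\end{theorem}

\begin{proof}
By Lemma \ref{Near} and Theorem \ref{Linear}, the vector of Pearson residuals is
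$$
\frac{\bY-\hmu}{\sqrt{\hmu}}=\sqrt{\bmu/\hmu}\;(\bZ-\bW)=\bZ-\bP\bZ+o_p(1).
$$
The vector $\bZ-\bP\bZ$ lies in the orthogonal complement of $T$ within $S$, which has dimension $K$ by (\ref{dim}). Let the rows of $\mathbf G$ be an orthonormal basis of this complement. Then $\|\bZ-\bP\bZ\|=\|\mathbf G\bZ\|=O_p(1)$, so
$$
X^2(\bY,\hmu)=\|\mathbf G\bZ\|^2+o_p(1).
$$
As $\mathbf G\mathbf G'$ is the $K\times K$ identity matrix, Lemma \ref{CLT} and Slutsky's theorem show that the right-hand side has the limit law $\chi^2_K$. By Lemmas \ref{Near} and \ref{Equiv}, $B(\bY,\hmu)=X^2(\bY,\hmu)+o_p(1)$. The conditional and the augmented versions both follow, as explained after (\ref{Z}).
\end{proof}

\section{An illustration with unequal rates}\label{Example}

Under the Aitchison--Silvey independence of two features, the intensities are $\bs\lambda=(s,t,st)'$ with $s,t>0$, and one may take $\bD=(1,1,-1)$. Corollary \ref{Cov} gives
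$$
\bP=\bI-\frac{\bs n\bs n'}{s+t+1},\qquad \bs n=(\sqrt t,\sqrt s,-1)'.
$$
If $t=s\to\infty$, the components of the limit law of $\bW$ have variances $(1/2,1/2,1)$. If $t=s^2\to\infty$, the variances are $(0,1,1)$. Along a sequence that alternates between these two paths, $\bW$ has no limit law at all.

Theorem 4.5 of \citet{KR} states that the limiting covariance matrix is always $\bI-\bD'(\bD\bD')^{-1}\bD$, which would make all three variances equal to $2/3$. That statement therefore does not hold as written. The third variance can be checked directly: by (\ref{likeq}), $W_3-Z_3=(Z_1-W_1)/\sqrt t=o_p(1)$, so $W_3$ is asymptotically standard normal. The matrix $\mathbf R^*$ in their equation (17) is the correct projection $\bP$, and the error lies in its replacement by an unweighted projection in their equation (18). Their chi-squared limit is unaffected, because it depends only on the dimension of $T$. By Theorem \ref{Main}, both statistics in this example converge in law to $\chi^2_1$ whenever $s,t\to\infty$.

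\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{Near}}

\medskip

For $y,m>0$, the inequality $\log x\le x-1$, applied at $x=\sqrt{m/y}$ and at $x=y/m$, gives
$$
(\sqrt y-\sqrt m)^2\le y\log(y/m)-y+m\le (y-m)^2/m .
$$
Hence, for $\bs m=\hmu$ as well as for $\bs m=\bmu$,
$$
\|\sqrt{\bY}-\sqrt{\bs m}\|^2\le\mathcal B(\bY,\bs m)\le\mathcal B(\bY,\bmu)\le\|\bZ\|^2 .
$$
By the triangle inequality, $\bs g=\sqrt{\hmu}-\sqrt{\bmu}$ has length at most $2\|\bZ\|$, and so $\bW=2\bs g+\bs g^2/\sqrt{\bmu}=O_p(1)$. Then $\hmu/\bmu=\bs 1+\bW/\sqrt{\bmu}$ tends to $\bs 1$ in probability, and by (\ref{Z}) so does $\hmu/\bY$. Finally, (\ref{likeq}) shows that $\gamma$ is a weighted average of the ratios $\hat\mu_i/Y_i$. \hfill\qed

\bigskip

\noindent\textbf{Proof of Corollary \ref{Cov}}

\medskip

The columns of $\Delta[\bmu^{-1/2}]\bD'$ form a basis of the orthogonal complement of $\{\sqrt{\bmu}\,\bs v:\bs v\in L\}$, which gives the first formula. For probabilities, $T^\perp$ has dimension $K+1$ and is spanned by these columns together with $\sqrt{\bs p}$. The columns of $\Delta[\bs p^{1/2}]\bH$ are thus a basis of $T^\perp$. It follows that $\bP$ does not depend on $N$ and that $\mathbf M=\Delta[\bs p^{1/2}]\bP\Delta[\bs p^{-1/2}]$. Since $\bP\sqrt{\bs p}=\bs 0$, one obtains $\mathbf M\bs\Sigma\mathbf M'=\Delta[\bs p^{1/2}]\bP\Delta[\bs p^{1/2}]$. By Theorem \ref{Linear}, this is the covariance matrix of the normal limit of $\sqrt N(\hat{\bs p}-\bs p)=\Delta[\bs p^{1/2}]\bW$. \hfill\qed

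\bigskip

\noindent\textbf{Proof of Lemma \ref{Equiv}}

\medskip

The function $f(y)=y\log(y/m)-y+m$ has $f(m)=f'(m)=0$ and $f''(y)=1/y$. By Taylor's formula, $2f(y)=(y-m)^2/w$ for some $w$ between $y$ and $m$. Each term of $B$ is therefore the corresponding term of $X^2$ multiplied by a factor between $1$ and $m_i/y_i$. \hfill\qed

\begin{thebibliography}{99}

\bibitem[Aitchison and Silvey(1958)]{AS}
J.~Aitchison and S.~D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.}, 29:813--828, 1958.

\bibitem[Birch(1964)]{Birch}
M.~W. Birch. A new proof of the Pearson--Fisher theorem. \emph{Ann. Math. Statist.}, 35:817--824, 1964.

\bibitem[Bishop et~al.(1975)]{BFH}
Y.~M.~M. Bishop, S.~E. Fienberg, and P.~W. Holland. \emph{Discrete Multivariate Analysis: Theory and Practice}. MIT Press, 1975.

\bibitem[Cram\'er(1946)]{Cramer}
H.~Cram\'er. \emph{Mathematical Methods of Statistics}. Princeton University Press, 1946.

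\bibitem[Forcina(2017)]{Forcina}
A.~Forcina. Multiplicative models for frequency data, estimation and testing. arXiv:1704.06762, 2017.

\bibitem[Haberman(1974)]{Haberman74}
S.~J. Haberman. \emph{The Analysis of Frequency Data}. University of Chicago Press, 1974.

\bibitem[Haberman(1977)]{Haberman77}
S.~J. Haberman. Log-linear models and frequency tables with small expected cell counts. \emph{Ann. Statist.}, 5:1148--1169, 1977.

\bibitem[Hjort and Pollard(1993)]{HP}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.

\bibitem[Klimova and Rudas(2016)]{KR}
A.~Klimova and T.~Rudas. Testing the fit of relational models. arXiv:1612.02416, 2016.

\bibitem[Klimova et~al.(2012)]{KRD}
A.~Klimova, T.~Rudas, and A.~Dobra. Relational models for contingency tables. \emph{J. Multivariate Anal.}, 104:159--173, 2012.

\bibitem[Mart\'in and Pardo(2010)]{MP}
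N.~Mart\'in and L.~Pardo. Poisson loglinear modeling with linear constraints on the expected cell frequencies. arXiv:1008.2732, 2010.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
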